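# Existence and limits of homomorphism expressivity for graph neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separation power of a graph neural network (GNN) is often described by its homomorphism expressivity, a class of graphs whose homomorphism counts carry exactly the information that the network sees. Zhang et al. (2024) asked when such a class exists, and conjectured that it exists for every architecture based on colour refinement. In this paper, we refute the conjecture using the template GNNs of Luo and Virtema (2026). We show that it fails for published architectures that aggregate over cycles, paths and rings. For networks that aggregate over edges and 2-connected templates, we give a decidable necessary and sufficient condition for existence. We also attach to each such architecture a family of vector spaces that characterises its separation power, whether or not a homomorphism expressivity exists. As an application, we determine the graphs whose homomorphisms the loopy Weisfeiler-Leman test can count. Finally, we prove that comparing architectures with arbitrary connected templates is undecidable.

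## 1 Introduction

A message passing GNN repeatedly updates the feature of each node from the features of its neighbours. Such networks separate the same graphs as the 1-dimensional Weisfeiler-Leman (WL) algorithm (Morris et al. 2019; Xu et al. 2019), and therefore cannot detect short cycles. Many stronger architectures have been proposed. Some add substructure counts to the input (Bouritsas et al. 2023). Others pass messages along rings (Bodnar et al. 2021), paths (Michel et al. 2023; Graziani et al. 2024) or cycles (Paolino et al. 2024).

Homomorphism counts have become a standard way to compare these proposals. Dvořák (2010) and Dell, Grohe, and Rattan (2018) proved that two graphs are $k$-WL equivalent precisely when they admit equally many homomorphisms from each graph of treewidth at most $k$. Neuen (2024) showed that no further graph can be added to this class. This settles which subgraph counts $k$-WL determines (see also Lanzinger and Barceló 2024).

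Zhang et al. (2024) turned this approach into a general measure, called *homomorphism expressivity*, and computed it for several families of GNNs. Similar descriptions are known for networks built from homomorphism counts (Barceló et al. 2021; Maehara and NT 2024), for generalised folklore WL algorithms (Zhou and Zhang 2024), and for spectral invariant networks (Gai et al. 2025). Logical descriptions of homomorphism networks were recently given by Schönherr et al. (2026).

The measure is only useful when it exists. Zhang et al. asked which conditions guarantee this. They conjectured that it suffices for the architecture to follow a colour refinement procedure that is run until it stabilises. Paolino et al. (2024) asked, more specifically, for the largest class of graphs whose homomorphisms their loopy WL test can count.

Some relations are known to have no description by homomorphism counts. Examples are equivalence in finite-variable logics without counting (Atserias, Kolaitis, and Wu 2021) and invertible-map equivalence (Lichter, Pago, and Seppelt 2024). Neither arises from the injective hashing of multisets that underlies the GNN models above.

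Luo and Virtema (2026) introduced a general form of such hashing. In their *template GNNs*, a node aggregates over the embeddings of small rooted patterns. Embeddings are injective, and a pattern may prescribe non-edges as well as edges. These two features are the source of our results.

**Our contributions.** We refute the conjecture of Zhang et al. and replace it by exact criteria.

- A template architecture has a homomorphism expressivity if and only if its equivalence relation is preserved under graph products (Proposition 7). This already fails for the induced 4-cycle (Example 8).
- For edges together with 2-connected templates, comparing two architectures amounts to an inclusion of vector spaces (Theorem 12). Existence of a homomorphism expressivity can be read off these spaces (Theorem 13). If one such template is added to the edge, it exists only for cliques and the non-induced 4-cycle (Corollary 14).
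- When every vertex of a template may serve as its root, we characterise all connected linear combinations of homomorphism counts that the architecture determines (Theorem 15). This answers the question of Paolino et al. (Theorem 18). Our methods also give counterexamples among four published families of architectures (Corollary 19).
- For arbitrary connected templates, comparing two architectures is undecidable (Theorem 20).

The main tool is a gluing construction. It turns finitely many linear equations between template counts into equivalence under all rounds of refinement.

## 2 Preliminaries

**Graphs.** Graphs are finite, simple, undirected and unlabelled. Our counterexamples apply to labelled graphs too, by using a single label. We write $G+H$ for the disjoint union. In the product $G\times H$, two pairs are adjacent when they are adjacent in both coordinates. If $\pi$ partitions $V(F)$ into independent sets, the *quotient* $F/\pi$ arises by identifying the vertices of each class and merging parallel edges. We write $\pi\le\rho$ when $\pi$ refines $\rho$.

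Proofs use auxiliary vertex colourings, which are not part of the input. A map $\varphi$ into a coloured graph is *$c$-coloured* if each $\varphi(u)$ has colour $c(u)$.

**Counting maps.** We write $\hom(F,G)$ and $\mathrm{inj}(F,G)$ for the numbers of homomorphisms and injective homomorphisms from $F$ to $G$. We omit $G$ to denote the corresponding function. The following facts are standard (Lovász 2012, Chapter 5). The functions $\hom(F)$, for non-isomorphic $F$, are linearly independent, and $\hom(F,G\times H)=\hom(F,G)\hom(F,H)$. Put $\mu(\pi)=\prod_{X\in\pi}(-1)^{|X|-1}(|X|-1)!$. For a map $\varphi$ and a partition $\rho$ of its domain,

$$\mathbf 1[\varphi\text{ is injective on each class of }\rho]=\sum_{\pi\le\rho}\mu(\pi)\,\mathbf 1[\varphi\text{ is constant on each class of }\pi].\tag{1}$$

A *parameter* is a finite rational linear combination of functions $\hom(F)$. Its *support* consists of the graphs with non-zero coefficient, and it is *connected* if all these graphs are. By (1), $\mathrm{inj}(F)=\sum_\pi\mu(\pi)\hom(F/\pi)$. The sign of $\mu(\pi)$ depends only on the number of classes, so the support of $\mathrm{inj}(F)$ contains every quotient of $F$.

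**Blocks.** A *block* is a single edge or a 2-connected graph. The blocks of a graph are its maximal subgraphs of this kind. In a connected rooted graph, the *top* of a block is its vertex nearest to the root. The *rooted blocks* are the blocks rooted at their tops.

For connected $F$ with blocks $B_1,\dots,B_m$, let $b(F,G)$ count the homomorphisms that are injective on each $B_i$. Applying (1) in every block gives

$$b(F)=\sum_{\bar\pi=(\pi_1,\dots,\pi_m)}\mu(\pi_1)\cdots\mu(\pi_m)\,\hom(F_{\bar\pi}),\tag{2}$$

where $F_{\bar\pi}$ is obtained by replacing each $B_i$ with $B_i/\pi_i$. Since blocks are arranged in a tree, the blocks of $F_{\bar\pi}$ are those of the graphs $B_i/\pi_i$.

Each of the families $\hom(F)$, $\mathrm{inj}(F)$ and $b(F)$, for connected $F$, is thus a basis of the connected parameters. A change between these bases sends $F$ to $F$ plus a combination of its proper quotients.

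**Homomorphism expressivity.** An equivalence relation $\equiv$ on graphs *determines* a function $f$ if $G\equiv G'$ implies $f(G)=f(G')$. It *counts* $F$ if it determines $\hom(F)$. It is *preserved under products* if $G\equiv G'$ implies $G\times H\equiv G'\times H$ for all $H$.

**Definition 1** (Zhang et al. 2024). The relation $\equiv$ *has a homomorphism expressivity* if there is a class $\mathcal F$ such that $G\equiv G'$ holds exactly when $\hom(F,G)=\hom(F,G')$ for all $F\in\mathcal F$. Its homomorphism expressivity is then the largest such class.

Every such relation is preserved under products. The next argument is due to Curticapean, Dell, and Marx (2017), and in this form to Seppelt (2024).

**Lemma 2.** *If $\equiv$ is preserved under products and determines a parameter $f$, then it counts every graph in the support of $f$.*

*Proof.* Let $f=\sum_F\alpha_F\hom(F)$ and $G\equiv G'$. For every $H$,
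$$0=f(G\times H)-f(G'\times H)=\sum_F\alpha_F\big(\hom(F,G)-\hom(F,G')\big)\hom(F,H).$$
Linear independence gives the claim. ∎

## 3 Template GNNs and Homomorphism Counts

We first recall the refinement algorithm of Luo and Virtema (2026), specialised to undirected graphs. It has the same separation power as their template GNNs.

**Definition 3** (Template). A *template* $T=(V,E^+,E^-,r)$ consists of a finite set $V$, disjoint sets $E^+,E^-$ of unordered pairs, and a root $r\in V$. An *embedding of $T$ at* $v\in V(G)$ is an injective map $V\to V(G)$ that sends $r$ to $v$, pairs in $E^+$ to edges, and pairs in $E^-$ to non-edges. The set of these maps is $\mathrm{emb}(T,G,v)$. We call $T$ *connected* if $(V,E^+)$ is.

**Definition 4** ($\mathcal T$-WL). Let $\mathcal T$ be a finite set of templates. The colouring $\mathrm{col}^0$ is constant, and
$$\mathrm{col}^{l+1}(v)=\mathrm{HASH}\Big(\mathrm{col}^l(v),\ \big(\{\!\{\mathrm{col}^l\circ\varphi\mid\varphi\in\mathrm{emb}(T,G,v)\}\!\}\big)_{T\in\mathcal T}\Big),$$
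where HASH is injective. We write $G\equiv_{\mathcal T}G'$ if the multisets of colours agree in every round.

The *edge template* alone yields 1-WL. All our equivalent pairs come from the following observation.

**Lemma 5.** *Let $G$ and $G'$ be coloured so that corresponding colour classes have equal size. Suppose that, for every $T\in\mathcal T$ and every $c$, the number of $c$-coloured embeddings of $T$ at a vertex of either graph depends only on the colour of that vertex. Then $G\equiv_{\mathcal T}G'$.*

*Proof.* By induction on $l$, the value $\mathrm{col}^l(v)$ depends only on the given colour of $v$. ∎

Next, we use a numerical version of the template modalities of Luo and Virtema. The *$\mathcal T$-terms* are the functions on pointed graphs generated from the constant $1$ by products and by
$$\langle T\rangle\big((f_u)_{u\ne r}\big)(G,v)=\sum_{\varphi\in\mathrm{emb}(T,G,v)}\ \prod_{u\ne r}f_u(G,\varphi(u)),\qquad T\in\mathcal T.$$
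The *total* of a term $f$ is the function $G\mapsto\sum_vf(G,v)$.

**Proposition 6.** *Totals are parameters, and $G\equiv_{\mathcal T}G'$ if and only if all totals of $\mathcal T$-terms agree on $G$ and $G'$.*

*Proof.* A total counts the maps from a fixed finite set into $G$ that satisfy certain edge, non-edge and inequality constraints. Inclusion-exclusion over the last two kinds expresses it as a parameter.

A term of nesting depth $l$ is a function of $\mathrm{col}^l$, which gives one direction. For the other, let $\mathcal A$ be the span of the terms, viewed as functions on the disjoint union of $V(G)$ and $V(G')$. It is closed under products and, by multilinearity, under each $\langle T\rangle$. By polynomial interpolation, it contains the indicator of every level set of each of its members.

Suppose that $\mathcal A$ contains the indicators of the classes of $\mathrm{col}^l$. Then it contains the number of embeddings of $T$ with any given pattern of these colours. Each class of $\mathrm{col}^{l+1}$ is an intersection of level sets of these functions and indicators, so its indicator also lies in $\mathcal A$. Summing the indicators over each graph shows that equal totals give equal class sizes. ∎

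**Proposition 7.** *The relation $\equiv_{\mathcal T}$ has a homomorphism expressivity if and only if it is preserved under products.*

*Proof.* Necessity was noted above. For sufficiency, let $\mathcal F$ be the union of the supports of all totals. By Lemma 2, every $F\in\mathcal F$ is counted. By Proposition 6, agreement on $\mathcal F$ implies $\equiv_{\mathcal T}$. ∎

**Example 8.** Let $\mathcal T$ consist of the edge and the induced 4-cycle. Let $G$ be five copies of $K_4$, and let $G'$ be two copies of the Petersen graph. Both are 3-regular, have 20 vertices, and contain no induced 4-cycle. Hence $G\equiv_{\mathcal T}G'$. However, $G\times K_2$ consists of five cubes, whereas $G'\times K_2$ has no 4-cycle. Thus $\equiv_{\mathcal T}$ has no homomorphism expressivity.

## 4 Block Templates

Example 8 refutes the conjecture. We now determine exactly when its conclusion holds, for a class that includes all cycles, induced cycles and cliques.

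For a finite set $U$, let $R(U)$ be the rational vector space with an orthonormal basis $[B]$, indexed by the blocks $B$ with vertex set exactly $U$. Distinct isomorphic blocks give distinct basis vectors. Bijections between vertex sets act on these spaces by relabelling.

**Definition 9** (Template space). A template $T=(V,E^+,E^-,r)$ is a *block template* if $(V,E^+)$ is a block. Its vector is
$$p_T=\sum_{S\subseteq E^-}(-1)^{|S|}\,[(V,E^+\cup S)]\ \in R(V).$$
For a set $\mathcal T$ of block templates and $u\in U$, the space $P_{\mathcal T}(U,u)$ is spanned by the vectors $c(p_T)$, where $T\in\mathcal T$ and $c\colon V\to U$ is a bijection with $c(r)=u$.

The vector records an inclusion-exclusion. For an injective map $\varphi$, replace each $[B]$ in $p_T$ by the indicator that $\varphi$ is a homomorphism from $B$. The result is the indicator that $\varphi$ is an embedding of $T$.

### 4.1 From global counts to local counts

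The next construction adapts the classical use of groups of large girth to build locally acyclic covers (see, e.g., Otto 2004). For a coloured graph $D$, let $s_D(B,c)$ count the $c$-coloured injective homomorphisms from $B$ to $D$.

**Lemma 10** (Gluing). *Let $n\ge2$, and let $D$ be a graph coloured by a finite set $C$. There is a $C$-coloured graph $G$, with the same number $N$ of vertices of each colour, with the following property. Let $B$ be a block with at most $n$ vertices, $c\colon V(B)\to C$ and $u\in V(B)$. Then every vertex of colour $c(u)$ is the image of $u$ under exactly $s_D(B,c)$ injective $c$-coloured homomorphisms from $B$.*

*The same $N$ can be used for finitely many graphs $D$. The colour-preserving automorphisms of $G$ act transitively on each colour class.*

*Proof.* Free groups are residually finite. Hence there is a finite group $\Gamma$ with elements $\gamma_a$, one for each vertex $a$ of the graphs under consideration, that satisfy no non-trivial reduced relation of length at most $2n$. Let $\kappa$ be the colouring of $D$. On the vertex set $C\times\Gamma$, place a copy of $D$ for each $g\in\Gamma$, via the injective map $a\mapsto(\kappa(a),g\gamma_a)$. Let $G$ be the union of the copies and $N=|\Gamma|$. Left multiplication gives the required automorphisms.

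Consider the incidence graph between vertices and copies. Passing from one copy to another through a shared vertex multiplies the index of the copy by some $\gamma_a\gamma_{a'}^{-1}$. A cycle of length $2j$ therefore gives a reduced relation of length $2j$, so $j>n$. It follows that each edge of $G$ lies in a unique copy, and that all edges of a cycle of length at most $n$ lie in the same copy.

Any two distinct edges of a block lie on a common cycle. Thus each injective homomorphism from $B$ lands in exactly one copy, and there are $N\,s_D(B,c)$ that are $c$-coloured. By transitivity, they are spread evenly over the $N$ possible images of $u$. ∎

Let $F$ be connected, with blocks $B_1,\dots,B_m$ of at most $n$ vertices each. Choosing their images one after another gives

$$b(F,G)=N\sum_{c\colon V(F)\to C}\ \prod_{i=1}^m s_D(B_i,c|_{B_i}).\tag{3}$$

We mostly use the following graphs $D$. Let $\mathfrak B_C$ be the set of blocks whose vertex set is contained in $C$, each vertex serving as its own colour. We identify $\mathbb Q^{\mathfrak B_C}$ with $\bigoplus_{U\subseteq C}R(U)$. For $t\in\mathbb N^{\mathfrak B_C}$, let $D_t$ consist of $t(B)$ disjoint copies of each $B$. No block in $D_t$ repeats a colour, and the number of colour-preserving copies of $B\in\mathfrak B_C$ is
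$$s_t(B)=\sum_{B'\supseteq B}t(B').$$
The linear map $t\mapsto s_t$ is unitriangular, and hence a bijection on integer vectors.

**Lemma 11** (Splitting). *Let $\mathcal T$ be a finite set of block templates. Let $U,W\subseteq C$ satisfy $|U|\ge3$ and $U\cap W=\{u\}$. Let $\lambda\in R(U)$ be an integer vector orthogonal to $P_{\mathcal T}(U,u)$. Then there are $C$-coloured graphs $G_0\equiv_{\mathcal T}G_1$, a positive vector $s\in\mathbb Q^{\mathfrak B_C}$, and signs $\varepsilon(v)=\pm1$ for the vertices with colour in $W$, such that:*

1. *Vertices of the two graphs have positive degrees, which are equal exactly when their colours are equal.*
2. *Let $B\in\mathfrak B_C$, and let $v\in V(G_j)$ have colour $x\in V(B)$. The number of colour-preserving copies of $B$ through $v$ is $s(B)+j\varepsilon(v)\lambda(B)$ if $x\in W$, and $2s(B)$ otherwise.*
3. *All signed vertices of such a copy have the same sign.*

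*Proof.* Write $\lambda=s_\tau$, and choose an integer vector $t$ with $t\pm\tau$ positive. For $j\in\{0,1\}$, form $D_{t+j\tau}+D_{t-j\tau}$. Replace each colour $x\in W$ by $(x,+1)$ in the first summand and by $(x,-1)$ in the second. Apply Lemma 10 to both graphs, with $n$ at least $|C|$ and the size of every template. Then regard $(x,\varepsilon)$ as the colour $x$ with sign $\varepsilon$. This gives items 2 and 3 with $s=s_t$.

As $|U|\ge3$, the vector $\lambda$ vanishes on edges. A vertex of colour $x$ therefore has degree $\sum_{y\ne x}s_t(xy)$ if $x\in W$, and twice that otherwise. These are pairwise distinct linear forms in $t$, because $|C|\geq 3$. We may thus choose $t$ so that item 1 holds.

Finally, consider the $c$-coloured embeddings of $T\in\mathcal T$ at a vertex $v$ of colour $c(r)$. There are none unless $c$ is injective. For injective $c$, their number is $2\,c(p_T)\cdot s$ if $c(r)\notin W$, and
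$$c(p_T)\cdot s+j\varepsilon(v)\;c(p_T)\cdot\lambda$$
otherwise. The last inner product vanishes if $c(V)\ne U$. If $c(V)=U$, then $c(r)=u$, and it vanishes by the choice of $\lambda$. Lemma 5 now applies. ∎

### 4.2 From template spaces to expressivity and back

**Theorem 12.** *Let $\mathcal T$ and $\mathcal T'$ be finite sets of block templates that contain the edge template. Then $\equiv_{\mathcal T}$ refines $\equiv_{\mathcal T'}$ if and only if $P_{\mathcal T'}(U,u)\subseteq P_{\mathcal T}(U,u)$ for all $U$ and $u$.*

*Proof.* ($\Leftarrow$): For $T'\in\mathcal T'$, the operation $\langle T'\rangle$ is a linear combination of operations $\langle T\rangle$, $T\in\mathcal T$, with permuted arguments. Hence every $\mathcal T'$-term is a linear combination of $\mathcal T$-terms, and Proposition 6 applies.

($\Rightarrow$): Suppose that $T'\in\mathcal T'$ has vertex set $U$ and root $u$, and that $p_{T'}\notin P_{\mathcal T}(U,u)$. Then $|U|\ge3$. Choose an integer vector $\lambda$ orthogonal to $P_{\mathcal T}(U,u)$ but not to $p_{T'}$. Apply Lemma 11 with $C=U$ and $W=\{u\}$.

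The first round of $\mathcal T'$-WL finds the degrees, and hence the auxiliary colours. The second finds the number of colour-preserving embeddings of $T'$ at each vertex of colour $u$. This number is $p_{T'}\cdot s$ in $G_0$, and $p_{T'}\cdot s\pm p_{T'}\cdot\lambda$ in $G_1$. Hence $G_0\not\equiv_{\mathcal T'}G_1$, although $G_0\equiv_{\mathcal T}G_1$. ∎

We can now state the main result. Let $\mathcal B_{\mathcal T}$ be the class of rooted blocks $(B,u)$ with $[B]\in P_{\mathcal T}(V(B),u)$. A quotient of a rooted graph is rooted at the class of the root.

**Theorem 13.** *Let $\mathcal T$ be a finite set of block templates that contains the edge template. Then $\equiv_{\mathcal T}$ has a homomorphism expressivity if and only if*

- *(i) each space $P_{\mathcal T}(U,u)$ is spanned by the basis vectors $[B]$ that it contains, and*
- *(ii) all rooted blocks of all quotients of members of $\mathcal B_{\mathcal T}$ belong to $\mathcal B_{\mathcal T}$.*

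*In that case, $\equiv_{\mathcal T}$ is agreement of homomorphism counts from the class $\mathcal F$ of connected graphs that can be rooted so that all their rooted blocks lie in $\mathcal B_{\mathcal T}$.*

*Proof.* Whenever (i) holds, Theorem 12 allows us to replace $\mathcal T$ by the finitely many isomorphism types in $\mathcal B_{\mathcal T}$, viewed as templates without non-edges.

($\Leftarrow$): After this replacement, the totals of terms are exactly the functions $b(F)$ with $F\in\mathcal F$. By (ii), each $F_{\bar\pi}$ in (2) again belongs to $\mathcal F$. By induction on the number of vertices, $\{b(F)\mid F\in\mathcal F\}$ and $\{\hom(F)\mid F\in\mathcal F\}$ have the same span. Proposition 6 gives the claim.

($\Rightarrow$): We use products to remove first the non-edge constraints and then injectivity.

Let $G_0,G_1$ be any pair from Lemma 11, let $x\in W$, and let $n$ bound the sizes of the templates. Take one copy of every connected rooted graph with at most $n$ vertices, and identify their roots to a vertex $h_0$. Call the resulting vertices *old*. Attach leaves until the old vertices have distinct prime degrees exceeding all degrees in $G_0$ and $G_1$. Call this graph $H$.

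In $G_j\times H$, the degree of $(v,h)$ is $\deg(v)\deg(h)$. It reveals whether $h$ is old, and if so, it determines $h$ and the colour of $v$. Choose $v_1\in V(G_1)$ of colour $x$. Since $G_0\times H\equiv_{\mathcal T}G_1\times H$, some vertex of $G_0\times H$ has the same value of $\mathrm{col}^2$ as $(v_1,h_0)$. By its degree, it has the form $(v_0,h_0)$ with $v_0$ of colour $x$. We obtain:

> $(*)$ Let $T\in\mathcal T$ and $c\colon V\to C$. Let $\eta$ map $V$ to old vertices, with $\eta(r)=h_0$. The number of $c$-coloured maps $\varphi\colon V\to V(G_j)$ for which $(\varphi,\eta)$ is an embedding of $T$ at $(v_j,h_0)$ does not depend on $j$.

*Condition (i).* Let $T=(V,E^+,E^-,r)\in\mathcal T$ with $|V|\ge3$. Use Lemma 11 with $C=U=V$, $W=\{r\}$, and any integer vector $\lambda$ orthogonal to $P_{\mathcal T}(V,r)$. For $S\subseteq E^-$, let $\eta$ be an isomorphism onto the copy of the rooted graph $(V,E^+\cup S)$ in $H$, and let $c$ be the identity.

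The pairs in $E^-\setminus S$ are already non-edges in the second coordinate. Thus $(*)$ counts the colour-preserving embeddings of $T_S=(V,E^+,S,r)$ at $v_j$. By item 2 of Lemma 11, $p_{T_S}\cdot\lambda=0$. As $\lambda$ was arbitrary, $p_{T_S}\in P_{\mathcal T}(V,r)$ for every $S$. By induction on $|S|$, every $[(V,E^+\cup S)]$ lies in this space. This proves (i).

*Condition (ii).* Replace $\mathcal T$ by $\mathcal B_{\mathcal T}$. Let $(B,r)\in\mathcal B_{\mathcal T}$, and suppose that $A=B/\pi$ has a rooted block $(B',u)\notin\mathcal B_{\mathcal T}$. Put $C=V(A)$, $U=V(B')$ and $\lambda=[B']$. Let $W$ be the component of $u$ in $A-(U\setminus\{u\})$. It contains the root of $A$, which we take as $x$. We have $|U|\geq3$, and by (i) the vector $\lambda$ is orthogonal to $P_{\mathcal T}(U,u)$. So Lemma 11 applies.

Let $c\colon V(B)\to C$ be the quotient map. For $\sigma\le\pi$, let $a_j(\sigma)$ count the $c$-coloured homomorphisms $B\to G_j$ that send $r$ to $v_j$ and are constant on the classes of $\sigma$. For $\rho\le\pi$, let $\eta$ map $B$ onto the copy of $B/\rho$ in $H$. The pair $(\varphi,\eta)$ is injective exactly when $\varphi$ is injective on each class of $\rho$. By (1) and $(*)$,
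$$\sum_{\sigma\le\rho}\mu(\sigma)a_0(\sigma)=\sum_{\sigma\le\rho}\mu(\sigma)a_1(\sigma).$$
Since $\mu(\rho)\ne0$, induction on $\rho$ yields $a_0(\pi)=a_1(\pi)$.

Now $a_j(\pi)$ counts the colour-preserving copies of $A$ rooted at $v_j$, and we can choose these block by block. Every block other than $B'$ lies inside $W$ or outside $W$. By item 3, all vertices of $W$ are mapped to vertices of sign $\varepsilon(v_j)$. By item 2, each block other than $B'$ contributes a positive factor independent of $j$, while $B'$ contributes $s(B')+j\varepsilon(v_j)$. Hence $a_0(\pi)\ne a_1(\pi)$, a contradiction. ∎

The conditions of Theorems 12 and 13 only involve sets $U$ no larger than the templates, so they are decidable.

**Corollary 14.** *Let $\mathcal T$ consist of the edge and one further block template $T$. Then $\equiv_{\mathcal T}$ has a homomorphism expressivity if and only if $E^-=\emptyset$ and $(V,E^+)$ is a clique or a 4-cycle.*

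*Proof.* If $E^-\ne\emptyset$, all vectors in the non-zero space $P_{\mathcal T}(V,r)$ have coefficient sum zero, so (i) fails. Otherwise (i) holds, and (ii) says that all proper quotients of $(V,E^+)$ are trees. This is true for cliques and for $C_4$.

A non-bipartite block that is not a clique has a non-bipartite proper quotient. Now consider a bipartite block with at least five vertices. If it has a cycle of length at least six, identify two vertices at distance two along that cycle. Otherwise, identify a vertex outside some 4-cycle with a vertex of that cycle on the same side. In both cases a cycle survives. ∎

## 5 The Counting Power of Template GNNs

An architecture without a homomorphism expressivity still determines many parameters. We now identify them when $\mathcal T$ is *root-closed*, meaning that moving the root of a member of $\mathcal T$ gives, up to isomorphism, another member.

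### 5.1 Determined parameters

Let $\mathcal T$ be a finite root-closed set of block templates. Then $P_{\mathcal T}(U,u)$ does not depend on $u$. Let $\Pi$ be the orthogonal projection of $R(U)$ onto this space. It commutes with relabelling.

Let $F$ be connected, with blocks $B_i$ on vertex sets $U_i$. Replacing each $B_i$ by any block on $U_i$ gives another connected graph, whose blocks are the replacements. Extending $b$ multilinearly therefore defines a parameter $b(p_1,\dots,p_m)$ for $p_i\in R(U_i)$. We extend $\Pi$ linearly to connected parameters by
$$\Pi\,b(F)=b(\Pi[B_1],\dots,\Pi[B_m]).$$

**Theorem 15.** *The relation $\equiv_{\mathcal T}$ determines a connected parameter $f$ if and only if $\Pi f=f$. In particular, this property is decidable.*

*Proof.* ($\Leftarrow$): If each $p_i$ is a relabelled template vector, then $b(p_1,\dots,p_m)$ counts the maps that restrict to an embedding on every $U_i$. By root-closure, this is the total of a term. So $\Pi f$ is a linear combination of totals.

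($\Rightarrow$): Let $n\geq2$ bound the sizes of the templates and of the graphs in the $b$-expansion of $f$. Put $C=\{1,\dots,n\}$. To $b(F)$ associate the polynomial
$$\widehat{b(F)}(s)=\sum_c\prod_i s\big(c(B_i)\big),\qquad s\in\mathbb Q^{\mathfrak B_C},$$
where $c\colon V(F)\to C$ ranges over the maps that are injective on each block. Extend this linearly. If $G_t$ is glued from $D_t$, then (3) gives $f(G_t)=N\hat f(s_t)$.

Let $\lambda=s_\tau$ be an integer vector with $\Pi\lambda=0$. Whenever $t$ and $t+\tau$ are non-negative, glue $D_t$ and $D_{t+\tau}$ with the same $N$. Since $\lambda$ is orthogonal to all relabelled template vectors, Lemma 5 gives $G_t\equiv_{\mathcal T}G_{t+\tau}$. Thus $\hat f(s_t)=\hat f(s_t+\lambda)$ for all integer vectors $t$ with large entries, and hence identically. Iterating shows that $\hat f$ is constant on every line with direction $\lambda$. As $\Pi$ is self-adjoint and commutes with relabelling,
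$$\hat f(s)=\hat f(\Pi s)=\widehat{\Pi f}(s).$$

It remains to show that the polynomials $\widehat{b(F)}$ are linearly independent, for non-isomorphic connected $F$ with at most $n$ vertices. Assume $V(F)\subseteq C$. The monomial $\prod_is(B_i)$ has a positive coefficient in $\widehat{b(F)}$. Suppose that it arises in $\widehat{b(F')}$ from a map $c$. Then $c$ matches the blocks of $F'$ isomorphically with those of $F$. Both graphs have $1+\sum_i(|U_i|-1)$ vertices, so $c$ is an isomorphism. ∎

**Lemma 16.** *The relation $\equiv_{\mathcal T}$ counts a graph if and only if it counts each of its components. If it counts a connected graph $F$, then $\Pi b(F)=b(F)$.*

*Proof.* Counts multiply over components, which gives one direction. Conversely, let a counted graph have non-isomorphic components $F_i$ with multiplicities $m_i$, and let $G\equiv_{\mathcal T}G'$. The templates are connected, so $G+H\equiv_{\mathcal T}G'+H$ for all $H$. Hence
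$$\prod_i(\hom(F_i,G)+y_i)^{m_i}=\prod_i(\hom(F_i,G')+y_i)^{m_i}$$
for $y=(\hom(F_i,H))_i$. These vectors span the whole space and are closed under addition, so this is a polynomial identity. Unique factorisation gives $\hom(F_i,G)=\hom(F_i,G')$.

For the second claim, note that $\Pi$ preserves the number of vertices in the basis $b$. Compare the terms with $|V(F)|$ vertices in $\Pi\hom(F)=\hom(F)$. ∎

The class of counted graphs can therefore miss almost all the power of an architecture.

**Corollary 17.** *Suppose that $\mathcal T$ contains the edge, and that each of its other templates has a non-edge. Then $\equiv_{\mathcal T}$ counts exactly the forests. For every $k$, some such $\mathcal T$ separates two $k$-WL equivalent graphs.*

*Proof.* Forests are counted by 1-WL. For $|U|\ge3$, all vectors in $P_{\mathcal T}(U,u)$ have coefficient sum zero. So if a connected $F$ contains a cycle, then $\Pi b(F)$ has coefficient sum zero in the basis $b$. By Lemma 16, $F$ is not counted.

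For the second claim, take $k\ge2$ and use the induced cycle on $k+2$ vertices. The number of its embeddings has $K_{k+2}$ in its support. The $k$-WL algorithm has a homomorphism expressivity and counts no graph of treewidth above $k$ (Neuen 2024). By Lemma 2, it does not determine this number. ∎

### 5.2 Cycles, paths and rings

Let $\mathcal C_k$ consist of the edge and the cycles $C_3,\dots,C_k$, without non-edges. In $\mathcal C_{r+2}$-WL, a vertex receives the colours of its neighbours and the colour sequences along all simple cycles of length at most $r+2$ through it. This is the $r$-loopy WL test of Paolino et al. (2024), in the form whose messages consist of colours only. Let $\mathcal H_k$ consist of the edge and all templates on at most $k$ vertices for which $(V,E^+)$ is Hamiltonian. It subsumes every variant whose messages also record adjacencies within the cycle.

A *cactus* is a graph whose blocks are edges or cycles.

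**Theorem 18.** *The relation $\equiv_{\mathcal C_k}$ counts exactly the cacti whose cycles have length at most $\min(k,5)$. It has a homomorphism expressivity if and only if $k\le5$. No relation $\equiv_{\mathcal H_k}$ counts $C_7$.*

*Proof.* The blocks of proper quotients of $C_4$ and $C_5$ are edges and triangles. So Theorem 13 applies for $k\le5$, and the listed cacti are counted for every $k$. Conversely, by Lemma 16, every counted graph is a cactus with cycles of length at most $k$, and it suffices to consider connected graphs.

Let $\mathcal B$ be a class of blocks containing the edge and all cycles. Let $\mathcal K$ be the span of the $b(F')$ with all blocks of $F'$ in $\mathcal B$. Let $F$ be a connected cactus with $n$ vertices. Write $\approx$ for equality modulo $\mathcal K$ and all $b(F')$ with at most $n-3$ vertices. For a connected graph $F'$ with $n-2$ vertices, we have $\hom(F')\approx b(F')$.

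Identifying two non-adjacent vertices of a cycle gives a cactus. So (2) shows that $\hom(F')\approx0$ for every connected cactus $F'$ with $n-1$ vertices. Applying (2) to $F$ itself now gives
$$\hom(F)\approx-\sum_{\bar\pi\,:\,|V(F_{\bar\pi})|=n-2}\mu(\pi_1)\cdots\mu(\pi_m)\,b(F_{\bar\pi}).$$
All the products of values of $\mu$ in this sum are positive, so nothing cancels. Thus $\hom(F)\in\mathcal K$ is possible only if all these graphs $F_{\bar\pi}$ have their blocks in $\mathcal B$.

First let $\mathcal B$ consist of the edge and the cycles. By Theorem 15, every connected parameter determined by $\equiv_{\mathcal C_k}$ lies in $\mathcal K$. Suppose that $F$ has a cycle $0,1,\dots,q-1$ with $q\ge6$. Identify $0$ with $3$, and $1$ with $4$. The edge $01$ then lies on the triangle $0,1,2$ and on the cycle $0,1,5,\dots,q-1$. This quotient is not a cactus, so $F$ is not counted. For $k\ge6$, the relation thus determines $\mathrm{inj}(C_6)$ without counting $C_6$. By Lemma 2, it has no homomorphism expressivity.

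For $\mathcal H_k$, let $\mathcal B$ consist of the edge and all Hamiltonian graphs. The closed walk $x,1,y,2,x,3,y,x$ exhibits $K_{1,1,3}$ as a five-vertex quotient of $C_7$. This graph is a non-Hamiltonian block, so $C_7$ is not counted. ∎

In particular, the cactus-counting property reported by Paolino et al. cannot extend to cycles of arbitrary length under either update rule. For a concrete pair, glue $(K_4-e)+5K_2$ and $2K_3+C_4$, using one colour. The resulting graphs are $\mathcal C_k$-WL equivalent for any prescribed $k$, but differ in their number of closed walks of length six.

**Corollary 19.** *None of the following has a homomorphism expressivity:*

1. *the $r$-loopy WL test for $r\ge4$, and for $r\ge5$ any variant that also records adjacencies within the cycles;*
2. *1-WL with vertex features that count the cycles of each length up to $k\ge6$, or the induced cycles of each length up to $k\ge4$ (Bouritsas et al. 2023);*
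3. *refinement by the colour sequences of all simple paths with at most $\ell\ge5$ edges (Michel et al. 2023; Graziani et al. 2024);*
4. *cellular WL, with 2-cells attached to the induced cycles of length at most $k\ge4$ (Bodnar et al. 2021).*

*Proof.* By Lemma 2, it suffices to find a determined parameter whose support contains a graph that is not counted.

For item 1 and the first part of item 2, use $\mathrm{inj}(C_6)$ or $\mathrm{inj}(C_7)$ and Theorem 18. The second part of item 2 determines the number of induced 4-cycles, whose support contains $C_4$. It is refined by $\mathcal T$-WL for the edge and the induced cycles up to length $k$. As in Corollary 17, $\Pi b(C_4)$ has coefficient sum zero, so $C_4$ is not counted.

For item 3, let $\Theta$ be $C_{\ell-1}$ with a chord. Both $C_\ell$ and $\Theta$ have $\ell$ edges and an Euler trail, so they are quotients of the path with $\ell$ edges. Glue with a single colour. By (3), the number of paths with $j\le\ell$ edges at a vertex is a polynomial in the numbers $\mathrm{inj}(B,D)$, for blocks $B$ with at most $j$ edges. Blocks with $\ell$ edges enter only for $j=\ell$, and only through a fixed linear form.

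Choose a non-zero rational vector $\delta$, supported on $\{C_\ell,\Theta\}$, on which this form vanishes. The matrix $(\mathrm{inj}(B,B'))$ over blocks with at most $\ell$ edges is triangular and invertible. Hence a non-zero multiple of $\delta$ is the difference between the count vectors of two graphs $D,D'$. The glued graphs are vertex-transitive and have equal path counts, so they are equivalent by Lemma 5. They differ in $\hom(B)$, where $B$ has the fewest vertices among the blocks with $\delta(B)\ne0$.

For item 4, choose $d=12j>k$. Glue $jK_4$ with one colour and $n=k$. The result $G$ is $d$-regular, has two triangles on every edge, and has no induced cycle of length $4,\dots,k$.

The $d$-regular triangulation of the hyperbolic plane has the same properties. Indeed, an induced cycle of length $L$ that is not a face encloses $I\ge1$ vertices. The disc it bounds has $3I+2L-3$ edges, and its boundary vertices have degree at least three in the disc. Counting degrees gives $L\ge(d-6)I+6\ge d$. By residual finiteness of its symmetry group, the triangulation has a finite quotient $G'$ with the same balls of radius $k$.

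Take disjoint copies so that $G$ and $G'$ have equal order. In both cell complexes, the colouring by dimension is stable, with the same class sizes and incidence numbers. So the graphs are equivalent, but only $G$ contains $K_4$. Cellular WL determines the number of induced 4-cycles, whose support contains $K_4$. ∎

## 6 Arbitrary Templates

Finally, we show that no effective analogue of Theorem 12 covers all template architectures. The use of two flags below follows the encoding of Hilbert's tenth problem into query determinacy by Kwiecień, Marcinkowski, and Ostropolski-Nalewaja (2022).

**Theorem 20.** *Given a finite set $\mathcal T$ of connected templates and a connected template $Q$, it is undecidable whether $\equiv_{\mathcal T}$ and $\equiv_{\mathcal T\cup\{Q\}}$ coincide.*

*Proof.* Solvability over $\mathbb N$ is undecidable for systems of equations $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=x_k$, with $i,j,k$ distinct (Matiyasevich 1993). Given a system, let $Z$ consist of its variables $x_i$, copies $x_i'$, and two flags $e,e'$. List the expressions
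$$e+e',\qquad x_i+x_i',\qquad e\,x_i',\qquad e'x_i.$$
For each equation of the three respective kinds, also list
$$x_i+e',\qquad x_i+x_j+x_k',\qquad (x_i+x_k')(x_j+e').$$

A *collision* is a pair of assignments $a,a'\colon Z\to\mathbb N$ that satisfy $e+e'\le1$, agree on all listed expressions, and have $a(e)=1$ and $a'(e)=0$. The first four kinds of expressions force
$$a(e')=0,\quad a'(e')=1,\quad a(x_i')=a'(x_i)=0,\quad a(x_i)=a'(x_i').$$
Agreement on the remaining ones then says exactly that $a$ solves the system. So a collision exists if and only if the system is solvable.

Let $R$ be a connected rooted graph with no non-trivial automorphism and minimum degree above $2^{|Z|}$. The complement of a large asymmetric tree of maximum degree three will do. Regard $R$ as a template with all its non-edges prescribed. Choose distinct vertices $w_X$ of $R$, for $\emptyset\ne X\subseteq Z$. A vertex outside a copy of $R$ has *sort* $z$ if it is adjacent to exactly those $w_X$ with $z\in X$.

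Each listed expression is a product of one or two sums, over disjoint sets $X\subseteq Z$. Its template is $R$ with one new vertex adjacent to $w_X$ for each factor. Let $Q$ be the template obtained in this way from the expression $e$.

An *overlap* of two templates identifies their roots and any further matching of vertices, and keeps all constraints. Contradictory overlaps are discarded. Pairs of embeddings at a vertex correspond bijectively to embeddings of overlaps. The *alarms* are:

- the overlaps of $R$ with itself, except the one given by the identity;
- $R$ with a new vertex whose neighbourhood among the $w_X$ is prescribed, non-empty, and not that of a sort;
- $R$ with two new vertices adjacent to $w_{\{e,e'\}}$.

Let $\mathcal T$ consist of $R$, the templates of the listed expressions, the alarms, and all overlaps of an alarm with $Q$.

Suppose that $a,a'$ is a collision. Extend $R$ by pairwise non-adjacent vertices, joined only to the $w_X$, whose sorts have the sizes given by $a$ and by $a'$. This gives graphs $G$ and $G'$ of equal order. The new vertices have small degree, so the identity is the only embedding of $R$. No alarm embeds, and every other member of $\mathcal T$ embeds only at the root, equally often in both graphs. By Lemma 5, with the root in a colour class of its own, $G\equiv_{\mathcal T}G'$. However, $Q$ embeds in $G$ only.

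Suppose that there is no collision. We show that vertices $v,v'$ with equal $\mathrm{col}^{l+1}$ have the same multiset of $\mathrm{col}^l$-coloured embeddings of $Q$. By induction on $l$, adding $Q$ then changes no colour partition.

If an alarm embeds $m>0$ times at $v$, it does so at $v'$. Its overlaps with $Q$ then determine $m$ times the multiset in question. Otherwise, $R$ embeds at neither vertex, or exactly once at each. In the first case $Q$ does not embed. In the second, the sizes of the sorts give two assignments that satisfy $e+e'\le1$ and agree on the listed expressions. So they agree on $e$. If $e=0$, then $Q$ does not embed. If $e=1$, its only embedding is the only embedding of the template for $e+e'$, whose colours agree at $v$ and $v'$. ∎

## 7 Conclusions and Future Work

We used template GNNs to show that colour refinement does not guarantee a homomorphism expressivity, even for published architectures. For template GNNs, the exact condition is preservation under products. For edges together with 2-connected templates, it becomes a finite test, and the template spaces form a complete measure of separation power that always exists. For arbitrary connected templates, no measure can make the comparison of architectures effective.

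**Open questions and future work.** Our results leave the following questions open.

- Is the existence of a homomorphism expressivity decidable for arbitrary finite template sets? Theorem 20 concerns only the comparison of architectures.
- What replaces Theorem 15 for block templates that are not root-closed?
- Is there an analogue of template spaces for refinements that colour edges or tuples? This could identify the graphs counted by cellular WL.
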